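\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\M}{\mathcal M}
\newcommand{\zlo}{\bm z_{\rm lo}}
\newcommand{\zhi}{\bm z_{\rm hi}}

\title{The Exact Worst-Case Radius of Convergence of Fixed-Point Iterations with a Non-Normal Linear Part}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near its limit, a fixed-point iteration is a linear map plus a residual. Suppose that the linear map is diagonalizable, with spectral radius at most $\rho<1$ and eigenvector condition number at most $\kappa$, and that the residual is at most $q$ times the squared error. Vu and Raich then guarantee convergence from a ball of radius $(1-\rho)/(q\kappa^2)$. In this letter, we determine the largest radius that these three parameters can guarantee, over all dimensions and with complex eigenvalues allowed. It is governed by an orbit of period at most two and has three regimes. Its ratio to the known radius is less than $(1+\rho)/\rho^2$ and tends to this value as $\kappa\to\infty$. If the eigenvalues must be real, our radius remains optimal for $\rho\kappa\ge2$, where a planar quadratic map attains it, and is optimal within a factor $31/27$ otherwise. For $\rho\kappa\ge1$ and initial errors up to $1/(1+(\rho\kappa)^{-2})$ times this radius, we also bound the worst-case number of iterations from above and below, with a gap that does not depend on the accuracy.
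\end{abstract}

\noindent\textbf{Keywords:} fixed-point iterations, region of convergence, non-normal matrices, worst-case analysis, lower bounds

\section{Introduction}

The local analysis of an iterative method $\bm x^{(k+1)}=\mathcal F(\bm x^{(k)})$ usually starts by expanding $\mathcal F$ about a fixed point $\bm x^*$. The error $\bm\delta^{(k)}=\bm x^{(k)}-\bm x^*\in\R^n$ is then modeled by
\begin{align}\label{eq:main}
\bm\delta^{(k+1)}=\bm T\bm\delta^{(k)}+\bm q(\bm\delta^{(k)}),\qquad \norm{\bm q(\bm\delta)}\le q\norm{\bm\delta}^2\ \text{ for all }\bm\delta\in\R^n,
\end{align}
where $\bm T\in\R^{n\times n}$ and $\norm{\cdot}$ is the Euclidean norm. If the spectral radius of $\bm T$ is less than one, small errors decay linearly \cite{polyak}. To use this fact, one needs to know how small the initial error must be. One also needs to bound $H(\epsilon)$, the first index from which $\norm{\bm\delta^{(k)}}\le\epsilon\norm{\bm\delta^{(0)}}$ always holds.

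Vu and Raich \cite{vr} address both questions. Let $\bm T=\bm Q\bm\Lambda\bm Q^{-1}$, with $\bm\Lambda$ diagonal, and suppose that
\begin{align}\label{eq:class}
\norm{\bm\Lambda}_2\le\rho<1,\qquad \norm{\bm Q}_2\norm{\bm Q^{-1}}_2\le\kappa .
\end{align}
They majorize $\norm{\bm Q^{-1}\bm\delta^{(k)}}$ by a scalar quadratic recurrence. This gives convergence, and a closed-form bound on $H(\epsilon)$, whenever
\begin{align}\label{eq:R0}
\norm{\bm\delta^{(0)}}<R_0\triangleq\frac{1-\rho}{q\kappa^2}.
\end{align}
The same factor $\kappa^2$ enters their region of convergence for projected gradient descent \cite{vrpgd}. However, tightness is established in \cite{vr} only for the scalar recurrence, which leaves open how much is lost in passing from vectors to scalars.

Other explicit regions of convergence have been obtained from bounds on matrix powers \cite{medina} and, in continuous time, from semidefinite programs \cite{kalur}. C\u{a}tina\c{s} \cite{catinas} gives a radius that can be sharp, but it is measured in a norm for which $\bm T$ is a contraction, which corresponds here to $\kappa=1$. The order of magnitude $(1-\rho)/\kappa^2$ is anticipated by the two-dimensional model of transition to turbulence of Trefethen et al.\ \cite{ttrd}, and we do not claim it as new. To our knowledge, the best possible radius has not been determined for any $\kappa>1$.

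This letter determines it. Let $\mathcal C$ be the class of all equations (\ref{eq:main}), in all dimensions, that satisfy (\ref{eq:class}) with possibly complex $\bm Q$ and $\bm\Lambda$. Let $\mathcal C_\R$ be the subclass in which they are real. The result of \cite{vr} is stated for $\mathcal C_\R$, and its proof applies unchanged to $\mathcal C$. Define
\begin{align*}
R=\sup\bigl\{r:\ \bm\delta^{(k)}\to\bm0\text{ for every equation in $\mathcal C$ whenever }\norm{\bm\delta^{(0)}}<r\bigr\},
\end{align*}
and define $R_\R\ge R$ in the same way from $\mathcal C_\R$. We first compute $R$ for all $\rho$, $\kappa$ and $q$. We then bound the worst-case value of $H(\epsilon)$ from both sides, for $\rho\kappa\ge1$ and on a smaller ball.

One example is used in both parts:
\begin{align}\label{eq:example}
\mathcal F(x_1,x_2)=\Bigl(\frac{\rho}{\kappa}x_2+qx_2^2,\ \ \rho\kappa x_1+qx_1^2\Bigr).
\end{align}
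Its linear part has eigenvalues $\pm\rho$, and its eigenvectors $(1,\pm\kappa)$ form a matrix of condition number $\kappa$. Since $\sqrt{x_1^4+x_2^4}\le x_1^2+x_2^2$, the example belongs to $\mathcal C_\R$. An orbit that starts on the positive horizontal axis alternates between the two axes. It is a two-cycle when it starts at $(a_*/q,0)$, where $a_*$ is the positive root of
\begin{align}\label{eq:cubic}
a_*\Bigl((\rho\kappa+a_*)^2+\frac\rho\kappa\Bigr)=1-\rho^2 .
\end{align}
Hence $R_\R\le a_*/q$. The difficulty is to decide when another equation, in any dimension, can do worse.

\section{The Radius of Convergence in the Vector Case}

In this section, we express $R$ through one scalar equation. For $x\ge0$ and $1\le s\le\kappa$, let
\begin{align}\label{eq:G}
G(x,s)=\rho\sqrt{\rho^2+2\rho xs+x^2\Bigl(1+\kappa^2-\frac{\kappa^2}{s^2}\Bigr)}
+x\Bigl(x^2+\frac{2\rho x}{s}+\rho^2\,\frac{1+\kappa^2-s^2}{\kappa^2}\Bigr).
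\end{align}
The function $\max_sG(x,s)$ is continuous and increases strictly from $\rho^2$ to infinity, so it takes the value $1$ exactly once.

\begin{theorem}\label{thm:radius}
Let $0<\rho<1$, $\kappa>1$ and $q>0$, and let $A>0$ solve $\max_{1\le s\le\kappa}G(A,s)=1$. Then
\begin{align}\label{eq:R}
R=\frac{\sqrt{\rho^2\kappa^2+4A}-\rho\kappa}{2q}.
\end{align}
For every $r\in(R,1/q]$, some equation in $\mathcal C$ whose residual is a homogeneous quadratic polynomial has a periodic orbit through a point of norm $r$. Moreover:
\begin{enumerate}
\item[(i)] We have $A=1-\rho$ if and only if $\kappa\le\sqrt2$.
\item[(ii)] We always have $R\le R_\R\le a_*/q\le\frac{31}{27}R$. The equalities $R=R_\R=a_*/q$ hold if and only if
\begin{align}\label{eq:regime}
\rho\Bigl(2\kappa-\frac1\kappa\Bigr)\ge\frac72 ,
\end{align}
and in particular they hold whenever $\rho\kappa\ge2$.
\item[(iii)] We have $R_0<R\le R_\R<\frac{1+\rho}{\rho^2}R_0$, and $R/R_0\to\frac{1+\rho}{\rho^2}$ as $\kappa\to\infty$ with $\rho$ fixed.
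\item[(iv)] For fixed $\kappa$,
\begin{align}\label{eq:gamma}
\lim_{\rho\to1}\frac{1-\rho}{qR}=
\begin{cases}
\kappa, & 1<\kappa\le\sqrt2,\\[2pt]
(\kappa^2+2)^2/(8\kappa), & \sqrt2\le\kappa\le2,\\[2pt]
(\kappa^3+1)/(2\kappa), & \kappa\ge2.
\end{cases}
\end{align}
\end{enumerate}
\end{theorem}

\noindent Appendix~\ref{app:radius} contains the proof. The argument behind (\ref{eq:R0}) charges the residual two factors at every iteration. The first, $\norm{\bm Q}_2^2$, is attained when the current transformed error is in the direction that $\bm Q$ stretches most. The second, $\norm{\bm Q^{-1}}_2$, is attained when the next transformed error is in the direction that $\bm Q$ stretches least. The full charge therefore cannot be incurred twice in a row. We show that an extremal orbit returns to the most stretched direction at every second iteration, each time with error $A/q$.

The parameter $s$ describes where this orbit goes in between. For $\kappa\le\sqrt2$, it stays where it is ($s=1$). Under (\ref{eq:regime}), it moves to the least stretched direction ($s=\kappa$), and the planar map (\ref{eq:example}) is extremal among all equations in all dimensions. In the remaining cases, it visits an oblique direction.

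The limit (\ref{eq:gamma}) is the exact replacement for the factor $\kappa^2$ in (\ref{eq:R0}) when convergence is slow. It is linear in $\kappa$ up to $\sqrt2$, and about $\kappa^2/2$ for large $\kappa$. For example, if $\rho=0.9$, $\kappa=10$ and $q=1$, then $R_0=10^{-3}$, while $R=R_\R\approx2.34\times10^{-3}$.

The convergence guarantee uses only the bound $\norm{\bm Q^{-1}\bm T\bm Q}_2\le\rho$ and the condition number of $\bm Q$. Thus (\ref{eq:R}) is also the best radius that can be deduced from the existence of a quadratic Lyapunov function for $\bm T$ with contraction factor $\rho^2$ and condition number at most $\kappa^2$, whether or not $\bm T$ is diagonalizable. It is a worst-case radius, and an individual equation may converge from a larger ball.

\section{Extension to the Number of Iterations}

We now turn to $H(\epsilon)$. For $\varrho,\tau,\epsilon\in(0,1)$, let $K(\epsilon;\varrho,\tau)$ be the least $j$ such that $\theta_j\le\epsilon\tau$, where
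\begin{align}\label{eq:scalar}
\theta_{j+1}=\varrho\,\theta_j+(1-\varrho)\theta_j^2,\qquad\theta_0=\tau .
\end{align}
This is the scalar recurrence of \cite{vr} in normalized form. Theorem~1 of that paper states that
\begin{align}\label{eq:vr}
K(\epsilon;\varrho,\tau)\le\frac{\log(1/\epsilon)}{\lambda_0}+c(\varrho,\tau),\qquad
c(\varrho,\tau)=\frac1{\varrho\lambda_0}\int_{\lambda_1}^{\lambda_0}\frac{e^{-t}}t\,dt+\frac1{2\varrho}\log\frac{\lambda_0}{\lambda_1}+1,
\end{align}
where $\lambda_0=-\log\varrho$ and $\lambda_1=-\log(\varrho+\tau(1-\varrho))$. The same recurrence controls the vector case from both sides, provided that one of its steps is matched with two iterations.

\begin{theorem}\label{thm:count}
Let $0<\rho<1$, $q>0$, $r>0$ and $N=\rho\kappa\ge1$. Put
\begin{align*}
\underline\tau=\frac{N(N+qr)\,qr}{1-\rho^2},\qquad\overline\tau=(1+N^{-2})\,\underline\tau ,
\end{align*}
and assume that $\overline\tau<1$, which holds whenever $r\le R/(1+N^{-2})$. For $0<\epsilon<1$, let $H^*(\epsilon)$ be the supremum of $H(\epsilon)$ over all initial errors of norm $r$ and all equations in $\mathcal C$. Then
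\begin{align}\label{eq:sandwich}
2K\Bigl(\frac{\epsilon}{N+qr};\rho^2,\underline\tau\Bigr)\le H^*(\epsilon)\le2K\Bigl(\frac{\epsilon}{N+qr};\rho^2,\overline\tau\Bigr)+1 .
\end{align}
The same bounds hold with $\mathcal C_\R$ in place of $\mathcal C$. For every $\epsilon$, they differ by at most
\begin{align}\label{eq:gap}
1+2\Bigl\lceil\frac1{N^2(1-\rho^2)(1-\overline\tau)}\Bigr\rceil .
\end{align}
\end{theorem}

\noindent Combining (\ref{eq:vr}) and (\ref{eq:sandwich}) gives the closed-form bound
\begin{align*}
H^*(\epsilon)\le\frac{\log(1/\epsilon)+\log(\rho\kappa+qr)}{\log(1/\rho)}+2c(\rho^2,\overline\tau)+1 .
\end{align*}
The corresponding overhead in \cite[Theorem~2]{vr} can be as large as $c(\rho,r/R_0)$, which diverges as $r\uparrow R_0$. In the example $\rho=0.9$, $\kappa=10$, $q=1$, we have only $\overline\tau\approx0.43$ at $r=R_0$. For these parameters, (\ref{eq:sandwich}) determines $H^*(\epsilon)$ within three iterations for all $r\le2R_0$ and all $\epsilon$. In addition, since $\theta_j\ge\varrho^j\tau$, the lower bound shows that the diagonalization cost $\log\kappa/\log(1/\rho)$ in \cite{vr} is necessary up to one iteration. Theorem~\ref{thm:count} is proved in Appendix~\ref{app:count}.

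\section{Conclusions}

We found the largest ball of convergence that can be guaranteed from the spectral radius, the eigenvector condition number, and a quadratic bound on the residual. For $\kappa>1$, the radius of Vu and Raich can always be enlarged, but only by a factor less than $(1+\rho)/\rho^2$. For $\rho\kappa\ge1$, their scalar recurrence, applied to pairs of iterations, also brackets the worst-case number of iterations on a smaller ball. Two questions remain. When (\ref{eq:regime}) fails, we know $R_\R$ only within a factor $31/27$. Also, Theorem~\ref{thm:count} does not cover the initial errors $r<R$ for which $\overline\tau\ge1$, or the case $\rho\kappa<1$.

\appendix

\section{Proof of Theorem~\ref{thm:radius}}\label{app:radius}

Replacing $\bm\delta$ by $q\bm\delta$, we assume in both appendices that $q=1$. We first replace the whole class $\mathcal C$ by one set-valued iteration in the plane. Let $\bm D=\operatorname{diag}(1,\kappa)$, and let $\mathcal B$ be the closed unit disc. For $\bm z\in\R^2$, define
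\begin{align*}
u(\bm z)=\norm{\bm z},\qquad X(\bm z)=\norm{\bm D\bm z}^2,\qquad
\M(\bm z)=\rho\,u(\bm z)\,\mathcal B+X(\bm z)\,\bm D^{-1}\mathcal B .
\end{align*}
We write $u_k=u(\bm z_k)$, $X'=X(\bm z')$, and so on. Note that $u^2\le X\le\kappa^2u^2$. A \emph{path} is a sequence with $\bm z_{k+1}\in\M(\bm z_k)$ for all $k$.

For a unit vector $\bm v$, let $b=b(\bm v)=\norm{\bm D^{-1}\bm v}\in[1/\kappa,1]$. The maximum of $\langle\cdot,\bm v\rangle$ over $\M(\bm z)$, and its unique maximizer, are respectively
\begin{align}\label{eq:support}
\ell_b(\bm z)\triangleq\rho u+bX\qquad\text{and}\qquad\bm z'=\Bigl(\rho u\bm I+\frac Xb\bm D^{-2}\Bigr)\bm v .
\end{align}
Since $\norm{\bm D\bm v}^2=1+\kappa^2-\kappa^2b^2$ and $\norm{\bm D^{-2}\bm v}^2=(1+\kappa^{-2})b^2-\kappa^{-2}$, the maximizer satisfies
\begin{align}
u'^2&=\rho^2u^2+2\rho uXb+X^2\bigl(1+\kappa^{-2}-(\kappa b)^{-2}\bigr),\label{eq:unext}\\
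X'&=\rho^2u^2(1+\kappa^2-\kappa^2b^2)+2\rho uX/b+X^2 .\label{eq:Xnext}
\end{align}

\begin{lemma}\label{lem:plane}
(a) For every orbit of an equation in $\mathcal C$, there is a path with $X_k=\norm{\bm\delta^{(k)}}^2$ for all $k$.

(b) Let $0<r\le1$, and suppose that a path from $(r,0)$ reaches a point with $X>1$. Then some equation in $\mathcal C$ with a homogeneous quadratic residual has a periodic orbit through a point of norm $r$.
\end{lemma}

Next, we bound one step of a path in the weighted norms
\begin{align*}
|\bm z|_t^2=\frac{X+\kappa tu^2}{1+t/\kappa},\qquad t>0 .
\end{align*}
This expression is a weighted mean of $X$ and $\kappa^2u^2$. Hence $|\bm z|_t^2\ge X$, and $|\bm z|_t$ is non-decreasing in $t$.

\begin{lemma}\label{lem:step}
For $\bm z'\in\M(\bm z)$ and $t>0$,
\begin{align}\label{eq:step1}
|\bm z'|_t^2\le(1+\kappa t)\bigl(X^2+\kappa\rho^2u^2/t\bigr).
\end{align}
Furthermore, if $|\bm z|_t\le\beta$ with $\beta>0$, and $t'=\rho^2/(t\beta^2)$, then
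\begin{align}\label{eq:step2}
|\bm z'|_{t'}^2\le\beta^4(1+t/\kappa)(1+\kappa t').
\end{align}
\end{lemma}

\noindent This lemma combines two standard devices: the outer ellipsoid of a Minkowski sum \cite{kv} and a local sector bound on a quadratic term, as in \cite{kalur}. To obtain the exact radius, we use the largest invariant set \cite{blanchini}. Let $\Omega$ be the set of points from which every path satisfies $X_k\le1$ for all $k\ge0$.

\begin{lemma}\label{lem:omega}
The set $\Omega$ is compact, convex, and symmetric about both axes, and it contains $\frac{1-\rho}{\kappa^2}\mathcal B$. If $h$ denotes its support function, then
\begin{align}\label{eq:omega}
\Omega=\{\bm z:\M(\bm z)\subset\Omega\}=\{\bm z:\ell_{b(\bm v)}(\bm z)\le h(\bm v)\text{ for all unit }\bm v\}.
\end{align}
Every path that starts in the interior of $\Omega$ converges to $\bm0$.
\end{lemma}

Let $\Gamma$ be the part of $\partial\Omega$ in the closed first quadrant, ordered ($\preceq$) by polar angle. Denote its first and last points by $\zlo=(\bar a,0)$ and $\zhi=(0,\bar A/\kappa)$, and put $\phi(\bm z)=\rho\kappa u+X$. The next lemma is the main step.

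\begin{lemma}\label{lem:cycle}
Along $\Gamma$, the function $X$ increases strictly and $u$ decreases strictly. Moreover,
\begin{align}\label{eq:cycle}
\phi(\zlo)=\bar A=\max_{\bm z\in\M(\zhi)}\phi(\bm z).
\end{align}
\end{lemma}

We now deduce the theorem. By Lemma~\ref{lem:cycle} and symmetry, $X\ge\bar a^2$ on $\partial\Omega$, so the set $\{X<\bar a^2\}$ lies in the interior of $\Omega$. Lemmas~\ref{lem:plane}(a) and~\ref{lem:omega} give $R\ge\bar a$. Conversely, $\rho\kappa\bar a+\bar a^2=\bar A\le1$, so $\bar a<1$. For $r\in(\bar a,1]$ we have $(r,0)\notin\Omega$, and Lemma~\ref{lem:plane}(b) gives the required periodic orbit. Thus $R=\bar a$.

The maximum in (\ref{eq:cycle}) is attained on the boundary of $\M(\zhi)$, that is, at a point of the form (\ref{eq:support}). Substituting $u=\bar A/\kappa$, $X=\bar A^2$ and $b=s/\kappa$ into (\ref{eq:unext}) and (\ref{eq:Xnext}) gives $\phi(\bm z')=\bar A\,G(\bar A,s)$. Hence $\bar A=A$ and $\rho\kappa R+R^2=A$, which is (\ref{eq:R}).

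To locate the maximizing $s$, let $W(x,s)$ be the square root in (\ref{eq:G}). Differentiation gives
\begin{align*}
\frac{\partial G}{\partial s}=\rho x\Bigl(\rho+\frac{\kappa^2x}{s^3}\Bigr)\Bigl(\frac1W-\frac{2s}{\kappa^2}\Bigr).
\end{align*}
The last factor decreases strictly in $s$. Also, $W(x,1)=\rho+x$ and $W(x,\kappa)=\rho+\kappa x$. For $x>0$, it follows that
\begin{align}\label{eq:ends}
s=1\text{ is a maximizer}\iff\kappa^2\le2(\rho+x),\qquad
s=\kappa\text{ is a maximizer}\iff x+\frac\rho\kappa\le\frac12 .
\end{align}

\emph{Part (i).} Since $G(1-\rho,1)=1$, we have $A\le1-\rho$. Equality holds exactly when $s=1$ is a maximizer at $x=1-\rho$. By (\ref{eq:ends}), this means $\kappa^2\le2$.

\emph{Part (ii).} Put $m=\rho\kappa+a_*$ and $A_*=ma_*$. Equation (\ref{eq:cubic}) is equivalent to $A_*+\rho/\kappa=1/m$, so
\[
G(A_*,\kappa)=\rho\kappa/m+A_*/m^2=1 .
\]
Thus $A\le A_*$ and $R\le a_*$. By (\ref{eq:ends}), equality holds exactly when $m\ge2$. If $\rho\kappa\ge2$, then both $m\ge2$ and (\ref{eq:regime}) hold. If $\rho\kappa<2$, we use the equation $m(\rho/\kappa+m(m-\rho\kappa))=1$, whose left side increases for $m\ge\rho\kappa$. It shows that $m\ge2$ is equivalent to $2(\rho/\kappa+4-2\rho\kappa)\le1$, which is (\ref{eq:regime}). The inequalities $R\le R_\R\le a_*$ were noted in the introduction.

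For the factor $31/27$, let $g\in(0,1)$ solve $(g+\rho\kappa)(g+\rho/\kappa)=1$. By (\ref{eq:step2}), no path leaves the set $\{|\bm z|_{\rho/g}\le g\}$. This set therefore lies in $\Omega$. It contains $(0,g/\kappa)$, so $g\le A\le A_*$. We have the identities
\[
g\Bigl(g+\rho\kappa+\frac\rho\kappa\Bigr)=1-\rho^2=\frac{A_*}{m}\Bigl(m^2+\frac\rho\kappa\Bigr),\qquad
\rho\kappa m=m^2+\frac\rho\kappa-\frac1m .
\]
Together with $g+\rho/\kappa\le1/m$, they give
\begin{align*}
\frac{a_*}R\le\frac{A_*}A\le\frac{A_*}g\le\frac{\rho\kappa m+1}{m^2+\rho/\kappa}
=1+\frac{1-1/m}{m^2+\rho/\kappa}\le1+\max_{y\ge1}\frac{y-1}{y^3}=\frac{31}{27}.
\end{align*}

\emph{Part (iii).} Lemmas~\ref{lem:omega} and~\ref{lem:cycle} give $R=u(\zlo)>u(\zhi)\ge R_0$. By (\ref{eq:cubic}), $a_*<(1-\rho^2)/(\rho\kappa)^2$, and the ratio of the two sides tends to $1$ as $\kappa\to\infty$. Since (\ref{eq:regime}) holds for large $\kappa$, part (ii) completes the argument.

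\emph{Part (iv).} Since $A\le1-\rho$, we have, uniformly in $s$ as $\rho\to1$,
\[
G(A,s)=\rho^2+A\Bigl(s+\frac{1+\kappa^2-s^2}{\kappa^2}\Bigr)+O\bigl((1-\rho)^2\bigr).
\]
Also $A/R\to\kappa$. Hence $(1-\rho)/R$ tends to $\max_s(\kappa^2s+1+\kappa^2-s^2)/(2\kappa)$. The maximizer is the point of $[1,\kappa]$ nearest to $\kappa^2/2$, which gives (\ref{eq:gamma}). It remains to prove the four lemmas.

\subsection{Proof of Lemma~\ref{lem:plane}}

(a) Scale $\bm Q$ so that its singular values lie in $[1,\kappa]$, and define
\begin{align*}
\bm S_1=\Bigl(\frac{\kappa^2\bm I-\bm Q^*\bm Q}{\kappa^2-1}\Bigr)^{1/2},\quad
\bm S_2=\Bigl(\frac{\bm Q^*\bm Q-\bm I}{\kappa^2-1}\Bigr)^{1/2},\quad
\pi(\bm\delta)=\bigl(\norm{\bm S_1\bm Q^{-1}\bm\delta},\norm{\bm S_2\bm Q^{-1}\bm\delta}\bigr).
\end{align*}
We have $\bm S_1^2+\bm S_2^2=\bm I$ and $\bm S_1^2+\kappa^2\bm S_2^2=\bm Q^*\bm Q$. Therefore $\norm{\pi(\bm\delta)}=\norm{\bm Q^{-1}\bm\delta}$ and $\norm{\bm D\pi(\bm\delta)}=\norm{\bm\delta}$. With $\bm z_k=\pi(\bm\delta^{(k)})$, these identities show that
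\[
\pi(\bm T\bm\delta^{(k)})+\pi\bigl(\bm q(\bm\delta^{(k)})\bigr)\in\M(\bm z_k).
\]
By the triangle inequality, this point dominates $\bm z_{k+1}\ge\bm0$ in each coordinate. The set $\M(\bm z_k)$ is convex and symmetric about both axes, so it contains $\bm z_{k+1}$.

(b) Let $\bm z_0=(r,0),\dots,\bm z_p$ be an initial segment of the path with $X_p>1$. Its points are non-zero, because $\M(\bm0)=\{\bm0\}$. We have $\M(\sigma\bm z)\supset\M(\bm z)$ for $\sigma\ge1$. Hence we may push $\bm z_1,\dots,\bm z_p$ outward along their rays, in this order, until each $\bm z_{k+1}$ lies on the boundary of $\M(\bm z_k)$. Then, for $k<p$,
\begin{align}\label{eq:decomp}
\bm z_{k+1}=\bm y_k+\bm D^{-1}\bm w_k,\qquad\norm{\bm y_k}=\rho u_k,\qquad\norm{\bm w_k}\le X_k .
\end{align}
Here $\norm{\bm y_k}=\rho u_k$ because otherwise $\bm z_{k+1}$ would be an interior point. Set $\bm y_p=(\rho u_p,0)$ and $\bm w_p=(r-\rho u_p,0)$. Since $r$ and $\rho u_p$ both lie in $[0,X_p]$, relation (\ref{eq:decomp}) also holds for $k=p$, with indices taken modulo $p+1$.

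Split $\R^{2(p+1)}$ into planar blocks numbered $0,\dots,p$. Let $\bm O$ be the orthogonal matrix that sends block $k$ to block $k+1$ by the rotation taking $\rho\bm z_k$ to $\bm y_k$. Let $\hat{\bm D}=\operatorname{diag}(\bm D,\dots,\bm D)$. Let $\bm\delta^{(k)}$ be $\bm D\bm z_k$ placed in block $k$, and let $\hat{\bm w}_k$ be $\bm w_k$ placed in block $k+1$. Define
\begin{align*}
\bm T=\rho\hat{\bm D}\bm O\hat{\bm D}^{-1},\qquad
\bm q(\bm\delta)=\sum_{k=0}^p\frac{\langle\bm\delta,\bm\delta^{(k)}\rangle^2}{X_k^2}\,\hat{\bm w}_k .
\end{align*}
Since $\bm O$ is unitarily diagonalizable, $\bm T$ satisfies (\ref{eq:class}). The vectors $\bm\delta^{(k)}/\sqrt{X_k}$ are orthonormal, so $\norm{\bm q(\bm\delta)}\le\sum_k\langle\bm\delta,\bm\delta^{(k)}\rangle^2/X_k\le\norm{\bm\delta}^2$. By (\ref{eq:decomp}), the points $\bm\delta^{(0)},\dots,\bm\delta^{(p)}$ form a periodic orbit, and $\norm{\bm\delta^{(0)}}=r$. \qed

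\subsection{Proof of Lemma~\ref{lem:step}}

Write $\bm z'=\bm y+\bm D^{-1}\bm w$ with $\norm{\bm y}\le\rho u$ and $\norm{\bm w}\le X$. Let $\sigma\in\{1,\kappa\}$ be the $i$-th diagonal entry of $\bm D$. By the Cauchy--Schwarz inequality,
\begin{align*}
(\sigma^2+\kappa t)\Bigl(y_i+\frac{w_i}\sigma\Bigr)^2\le(\sigma^2+\kappa t)\Bigl(\frac t\kappa+\frac1{\sigma^2}\Bigr)\Bigl(\frac{\kappa y_i^2}t+w_i^2\Bigr).
\end{align*}
For both values of $\sigma$, the product of the first two factors on the right is $(1+\kappa t)(1+t/\kappa)$. Summing over $i$ gives (\ref{eq:step1}). If $|\bm z|_t\le\beta$, then $X\le\beta^2$, and so
\[
X^2+\kappa\rho^2u^2/t'\le\beta^2(X+\kappa tu^2)\le\beta^4(1+t/\kappa).
\]
Applying (\ref{eq:step1}) with $t'$ in place of $t$ gives (\ref{eq:step2}). \qed

\subsection{Proof of Lemma~\ref{lem:omega}}

Let $\Omega_0=\{X\le1\}$ and $\Omega_{j+1}=\{\bm z:\M(\bm z)\subset\Omega_j\}$, so that $\Omega=\bigcap_j\Omega_j$. Since $(X(\bm z),0)\in\M(\bm z)$, we have $\Omega_1\subset\Omega_0$, and hence the sets are nested. Suppose that $\Omega_j$ is compact and convex, with support function $h_j$. Then $\Omega_{j+1}$ is defined by the inequalities $\ell_{b(\bm v)}(\bm z)\le h_j(\bm v)$, whose left sides are convex in $\bm z$ and even in each coordinate. By induction, $\Omega$ is compact, convex and symmetric. Nestedness and (\ref{eq:support}) give (\ref{eq:omega}). The inclusion $\M(\bm z)\subset(\rho u+\kappa^2u^2)\mathcal B$ shows that no path leaves $\frac{1-\rho}{\kappa^2}\mathcal B$, so this disc lies in $\Omega$.

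Let $c_0=\min_{\partial\Omega}X/(\kappa\max_{\norm{\bm v}=1}h(\bm v))>0$. For $\bm z\in\partial\Omega$, $0<\theta<1$ and $b=b(\bm v)$,
\[
\ell_b(\theta\bm z)=\theta\ell_b(\bm z)-\theta(1-\theta)bX(\bm z)\le\theta\bigl(1-c_0(1-\theta)\bigr)h(\bm v).
\]
Thus $\M(\theta\bm z)\subset\theta(1-c_0(1-\theta))\Omega$. A path that starts in $\theta\Omega$ therefore satisfies $\bm z_k\in\theta(1-c_0(1-\theta))^k\Omega$ and converges to $\bm0$. \qed

\subsection{Proof of Lemma~\ref{lem:cycle}}

We study the paths that stay on $\Gamma$. We first show that their steps reverse the order of $\Gamma$, so that such a path approaches a cycle of length at most two. This mechanism is familiar from optimal growth theory \cite{bn}. We then show that the path from $\zhi$ must return to $\zhi$ after two steps.

\medskip\noindent\textbf{Step 1: Critical steps.}
Let $\bm z\in\Gamma$. By (\ref{eq:omega}) and compactness, $\ell_{b(\bm v)}(\bm z)=h(\bm v)$ for some unit vector $\bm v$. By symmetry, we may take $\bm v\ge\bm0$. With $\bm z'$ given by (\ref{eq:support}), we call $\bm z\to\bm z'$ a \emph{critical step}, with normal $\bm v$ and weight $b=b(\bm v)$. Limits of critical steps are critical. We also have the following facts.
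\begin{enumerate}
\item[(a)] The point $\bm z'$ lies on $\Gamma$, since $\bm z'\in\Omega$ and $\langle\bm z',\bm v\rangle=h(\bm v)$. It lies on an axis exactly when $\bm v$ lies on that axis.
\item[(b)] The vector $\bm v$ is the only unit outer normal of $\Omega$ at $\bm z'$. Indeed, $\M(\bm z)\subset\Omega$ contains a disc of radius $\rho u$ whose boundary passes through $\bm z'$.
\item[(c)] By (\ref{eq:omega}), the point $\bm z$ maximizes $\ell_b$ over $\Omega$. Hence $\nabla\ell_b(\bm z)=(\frac\rho u\bm I+2b\bm D^2)\bm z$ is an outer normal of $\Omega$ at $\bm z$.
\end{enumerate}
Consider two consecutive critical steps $\bm z\to\bm z'\to\bm z''$, with weights $b$ and $b'$, and suppose that $\bm z'$ is off the axes. By (b) and (c), the vector
\[
\Bigl(\frac\rho{u'}\bm I+2b'\bm D^2\Bigr)\Bigl(\rho u\bm I+\frac Xb\bm D^{-2}\Bigr)\bm v
\]
is parallel to $\bm v$. Both coordinates of $\bm v$ are non-zero, so the two diagonal entries of the matrix product are equal. After cancelling $\rho(\kappa^2-1)$, this equality becomes
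\begin{align}\label{eq:euler}
X=2\kappa^2\,b\,b'\,u\,u' .
\end{align}

\medskip\noindent\textbf{Step 2: Order reversal.}
Let $\bm z\to\bm z'$ and $\tilde{\bm z}\to\tilde{\bm z}'$ be critical steps. By (c),
\begin{align}\label{eq:secant}
b(\tilde X-X)\le\rho(u-\tilde u)\le\tilde b(\tilde X-X).
\end{align}
If $\tilde X=X$, then $\tilde u=u$, and hence $\tilde{\bm z}=\bm z$. If $\tilde X>X$, then $\tilde u<u$. In that case $\tilde X/\tilde u^2>X/u^2$, which means $\tilde{\bm z}\succ\bm z$. This proves the first assertion of the lemma.

We claim that $\tilde{\bm z}\succ\bm z$ implies $\tilde{\bm z}'\preceq\bm z'$, and that $\tilde{\bm z}'=\bm z'$ is possible only on an axis. By (\ref{eq:secant}), $\tilde b\ge b$. If $\tilde b>b$, then $\tilde{\bm v}$ has a smaller polar angle than $\bm v$. Outer normals turn monotonically along the boundary of a planar convex set, so $\tilde{\bm z}'\preceq\bm z'$, and (b) excludes equality. If $\tilde b=b$, then $\tilde{\bm v}=\bm v$. When $\bm v$ is on an axis, the two steps end at the same endpoint of $\Gamma$. Otherwise, the slope of $\bm z'$ is
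\[
\frac{v_2}{v_1}\cdot\frac{\rho b+\kappa^{-2}X/u}{\rho b+X/u}.
\]
This decreases strictly in $X/u$, so $\tilde{\bm z}'\prec\bm z'$. The claim follows.

\medskip\noindent\textbf{Step 3: The limiting cycle.}
Choose one critical step $\bm z\to\Psi(\bm z)$ from each $\bm z\in\Gamma$. Let $\bm z_0=\zhi$ and $\bm z_{k+1}=\Psi(\bm z_k)$. We claim that
\begin{align}\label{eq:return}
\bm z_2=\zhi .
\end{align}
Suppose not. The map $\Psi$ reverses order, and $\bm z_0$ is the last point of $\Gamma$. Hence the even terms are non-increasing, the odd terms are non-decreasing, and $\bm z_{2j+1}\preceq\bm z_{2j}$. Their respective limits $\bm z_+$ and $\bm z_-$ satisfy $\bm z_-\preceq\bm z_+\prec\zhi$. Passing to convergent subsequences of the normals gives critical steps $\bm z_+\to\bm z_-$ and $\bm z_-\to\bm z_+$. Denote their weights by $b_+$ and $b_-$.

If $\bm z_+=\zlo$, then $\zlo\to\zlo$ is critical, and (\ref{eq:support}) gives $\bar a=1-\rho$. On the other hand, $(0,(\rho\bar A+\bar A^2)/\kappa)\in\M(\zhi)\subset\Omega$, so $\bar A\le1-\rho$. This contradicts $X(\zhi)>X(\zlo)$. Thus $\bm z_+$ is off the axes, and (\ref{eq:euler}) gives
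\[
X_-=2\kappa^2b_-b_+u_-u_+ .
\]
If $\bm z_-=\zlo$, then $b_+=1$ and $X_-=u_-^2$. Since $b_-\ge1/\kappa$, we would obtain $\sqrt{X_-}\ge2\kappa u_+\ge2\sqrt{X_+}$, contrary to $\bm z_-\preceq\bm z_+$. So $\bm z_-$ is also off the axes. A second application of (\ref{eq:euler}) now gives $X_+=X_-$.

Consequently, the whole sequence converges to a point $\bm z$ off the axes, and $\bm z\to\bm z$ is a critical step. From now on, $u$, $X$ and $b$ refer to this step. By (b), its normal is the only possible limit point of the normals of the steps $\bm z_k\to\bm z_{k+1}$. Their weights $b_k$ therefore converge to $b$.

Moreover, $\bm z_{k+1}\ne\bm z_k$ for every $k$. At the first index with equality, we would have $\bm z_k=\bm z$ and $k\ge1$. The distinct points $\bm z_{k-1}$ and $\bm z_k$ would then have the same image off the axes, contrary to Step~2.

\medskip\noindent\textbf{Step 4: The limit is repelling.}
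Put $t_k=\kappa\rho b_ku_k/X_k$, and let $t>0$ be the limit of $t_k$. For large $k$, equations (\ref{eq:euler}) and (\ref{eq:unext}) read
\begin{align}\label{eq:trec}
t_kt_{k+1}=\frac{\rho^2}{2X_{k+1}},\qquad
u_{k+1}^2=\rho^2u_k^2\bigl(1-t_k^{-2}\bigr)+X_k^2\Bigl(1+\kappa^{-2}+\frac{2t_k}\kappa\Bigr).
\end{align}
In the limit, $\rho^2=2Xt^2$ and $\rho/(2bu)=\kappa t$. The first equation in (\ref{eq:trec}) gives $t_{k+2}/t_k=X_{k+1}/X_{k+2}$. This ratio is at most $1$ for even $k$ and at least $1$ for odd $k$. Hence $t_k\ge t$ for large even $k$, and $t_k\le t$ for large odd $k$.

Let $d_k=(-1)^k(u_{k+1}^2-u_k^2)$. By Steps 2 and 3, $d_k>0$ and $d_k\to0$. The expression for $u_{k+1}^2$ in (\ref{eq:trec}) increases with $t_k$. Replacing $t_k$ by $t$ therefore gives a lower bound for large even $k$ and an upper bound for large odd $k$. Subtracting two consecutive bounds, we obtain, for either parity,
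\begin{align*}
d_{k+1}\ge\rho^2(t^{-2}-1)\,d_k+\Bigl(1+\kappa^{-2}+\frac{2t}\kappa\Bigr)(X_k+X_{k+1})\,|X_k-X_{k+1}| .
\end{align*}
By (\ref{eq:secant}), the quotient $\rho|u_{k+1}-u_k|/|X_k-X_{k+1}|$ lies between $b_k$ and $b_{k+1}$. Thus $|X_k-X_{k+1}|/d_k\to\rho/(2bu)=\kappa t$, and
\begin{align}\label{eq:repel}
\liminf_{k\to\infty}\frac{d_{k+1}}{d_k}\ge2X(1-t^2)+2Xt\Bigl(\kappa+\frac1\kappa+2t\Bigr)=2X(1+\kappa t)(1+t/\kappa).
\end{align}
Finally, apply (\ref{eq:step1}) to $\bm z\in\M(\bm z)$ and use $\rho^2=2Xt^2$:
\[
|\bm z|_t^2\le(1+\kappa t)\,X\,(X+2\kappa tu^2)<2X(1+\kappa t)(1+t/\kappa)\,|\bm z|_t^2 .
\]
The right side of (\ref{eq:repel}) is therefore greater than $1$. This contradicts $d_k\to0$ and proves (\ref{eq:return}).

\medskip\noindent\textbf{Step 5: Conclusion.}
Taking $\bm v=(0,1)$ in (\ref{eq:omega}) shows that $\phi\le\bar A$ on $\Omega$. Equality holds at every point from which there is a critical step to $\zhi$. By (\ref{eq:return}), $\bm z_1\in\M(\zhi)\subset\Omega$ is such a point, which proves the second equality in (\ref{eq:cycle}). Since $\zlo\preceq\bm z_1$, we also have $\Psi(\zlo)\succeq\Psi(\bm z_1)=\zhi$. Hence $\Psi(\zlo)=\zhi$ and $\phi(\zlo)=\bar A$. \qed

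\section{Proof of Theorem~\ref{thm:count}}\label{app:count}

Let $\beta_0=(N+r)r$ and $\epsilon'=\epsilon/(N+r)<1$. If $r\le R/(1+N^{-2})$, then $\beta_0\le A/(1+N^{-2})$. Hence $\overline\tau\le NA/(1-\rho^2)$, which is less than $1$ because $\rho^2+NA<G(A,\kappa)\le1$.

Let $\underline\theta_j$ and $\overline\theta_j$ be the solutions of (\ref{eq:scalar}) with $\varrho=\rho^2$ and initial values $\underline\tau$ and $\overline\tau$. Put $\underline J=K(\epsilon';\rho^2,\underline\tau)$ and $\overline J=K(\epsilon';\rho^2,\overline\tau)$. We use repeatedly that the right side of (\ref{eq:scalar}) increases with $\theta_j$.

\medskip\noindent\textbf{Step 1: The lower bound.}
Start the example (\ref{eq:example}), which belongs to $\mathcal C_\R$, at $(r,0)$. The errors $\alpha_j=\norm{\bm\delta^{(2j+1)}}$ satisfy $\alpha_0=\beta_0$ and
\[
\alpha_{j+1}\ge N\Bigl(\frac\rho\kappa\alpha_j+\alpha_j^2\Bigr)=\rho^2\alpha_j+N\alpha_j^2 .
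\]
By induction, $\alpha_j\ge\beta_0\underline\theta_j/\underline\tau$. At $j=\underline J-1$, this gives $\norm{\bm\delta^{(2\underline J-1)}}>\epsilon'\beta_0=\epsilon r$. Therefore $H(\epsilon)\ge2\underline J$.

\medskip\noindent\textbf{Step 2: The upper bound.}
Define $\beta_{j+1}=\mu_j\beta_j$, where $\mu_j=(\beta_j+N)(\beta_j+\rho/\kappa)$. We have $\beta_0<(1-\rho^2)/N$ and $\rho/\kappa=\rho^2/N$. As long as $\beta_j\le\beta_0$, it follows that $\beta_j+\rho/\kappa\le1/N$, and so
\[
\mu_j=\rho^2+\beta_j\Bigl(N+\frac\rho\kappa+\beta_j\Bigr)\le\rho^2+\Bigl(N+\frac1N\Bigr)\beta_j\le\rho^2+(1-\rho^2)\overline\tau<1 .
\]
By induction, $\beta_j$ decreases and $\beta_j\le\beta_0\overline\theta_j/\overline\tau$.

Take any orbit in $\mathcal C$ with $\norm{\bm\delta^{(0)}}=r$, and let $(\bm z_k)$ be its path from Lemma~\ref{lem:plane}(a). We claim that
\begin{align}\label{eq:induct}
|\bm z_{2j+1}|_{\rho/\beta_j}\le\beta_j\qquad\text{for all }j\ge0 .
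\end{align}
Since $X_0=r^2$ and $u_0\le r$, inequality (\ref{eq:step1}) gives $|\bm z_1|_{\rho/r}^2\le(1+N/r)(r^4+Nr^3)=\beta_0^2$. As $N\ge1$, we have $\rho/\beta_0\le\rho/r$, which proves the case $j=0$.

Assume (\ref{eq:induct}) for some $j$, and write $\beta=\beta_j$ and $\mu=\mu_j$. Inequality (\ref{eq:step2}), with $t=t'=\rho/\beta$, gives
\[
|\bm z_{2j+2}|_{\rho/\beta}^2\le\mu\beta^2 .
\]
Apply it again with $\sqrt\mu\,\beta$ in place of $\beta$, so that $t'=\rho/(\mu\beta)$. We obtain
\[
|\bm z_{2j+3}|_{\rho/(\mu\beta)}^2\le\mu\beta^2\Bigl(\beta+\frac\rho\kappa\Bigr)(\mu\beta+N)\le\mu^2\beta^2 .
\]
This proves (\ref{eq:induct}). Since $X\le|\bm z|_t^2$, it also shows that $\norm{\bm\delta^{(2j+1)}}$ and $\norm{\bm\delta^{(2j+2)}}$ are at most $\beta_j$. For $j\ge\overline J$, we have $\beta_j\le\epsilon'\beta_0=\epsilon r$. Therefore $H(\epsilon)\le2\overline J+1$.

\medskip\noindent\textbf{Step 3: The gap.}
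Let $\eta=(1-\rho^2)(1-\overline\tau)$ and $j_0=\lceil1/(N^2\eta)\rceil$. Since $\overline\theta_{j+1}\le(1-\eta)\overline\theta_j$,
\[
\overline\theta_{j_0}\le\overline\tau e^{-1/N^2}\le\overline\tau/(1+N^{-2})=\underline\tau .
\]
It follows that $\overline\theta_{j_0+\underline J}\le\underline\theta_{\underline J}\le\epsilon'\overline\tau$. Hence $\overline J\le\underline J+j_0$, which gives (\ref{eq:gap}). \qed

\end{document}
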